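# Reducing the Intrinsic Dimension of Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abraham, Bartal and Neiman showed that the number of coordinates needed to represent a metric space can be brought down to the order of its intrinsic dimension. We ask what it costs to lower the intrinsic dimension itself. For the Nagata dimension, which counts the partitions needed to pad every point at each scale, the answer is given by a formula. For any finite metric space, any probability measure $\mu$ of full support and any integer $m\ge1$,
$$\rho_m(x,y)=\min_{S\ni x,y}\ \mathrm{diam}(S)/\mu(S)^{1/m}$$
is a metric of Nagata dimension at most $m-1$, with constant $O(m)$. We deduce that for fixed $m$, every $n$-point metric embeds into a product of $m$ trees with distortion $O(n^{1/m})$ and coarse scaling distortion $O(\epsilon^{-1/m})$. Both bounds are tight up to factors depending only on $m$. We also show that all finite metrics embed non-contractively into a product of $m$ trees with bounded $\ell_q$-distortion if and only if $q<2m$. No bound on the doubling dimension is assumed.

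## 1 Introduction

Dimension reduction usually concerns the space that hosts the data, and treats the intrinsic dimension of the data as the limit of what can be achieved. Abraham, Bartal and Neiman [3] showed that this limit can be reached. An $n$-point space of doubling dimension $\dim(X)$ embeds into $O(\dim(X)/\theta)$ Euclidean dimensions with distortion $O(\log^{1+\theta}n)$. With $O(\dim(X)\log\dim(X))$ dimensions, every fixed moment of the distortion can be made constant.

The second result allows a few pairs to be stretched a great deal. It is natural to ask whether this freedom can be used to make the space itself lower dimensional. For the doubling dimension it cannot. By a packing argument, a non-contractive embedding of $n$ equidistant points into a space of doubling dimension $k$ has average distortion $\Omega(n^{1/k})$.

The doubling dimension, however, plays two roles in [3]. It bounds packing numbers, and it supplies padded partitions. The second role is captured by the *Nagata dimension*, which never exceeds the doubling dimension [12] and is zero for equidistant points. Its natural coordinates are trees. Lang and Schlichenmaier [11] proved that if a metric has Nagata dimension at most $m-1$, then a sufficiently small power of it embeds with bounded distortion into a product of $m$ trees. We therefore ask how well an *arbitrary* metric can be approximated in Nagata dimension $m-1$, or by $m$ tree coordinates.

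The case $m=1$ is understood. Every $n$-point metric embeds into an ultrametric with distortion $n-1$, and bounded $\ell_q$-distortion is achievable exactly when $q<2$ [2]. For larger $m$ the best published bound we know for products of trees takes the trees to be lines. Matoušek [15] proved that $\mathbb R^m$ allows distortion $O(n^{2/m}\log^{3/2}n)$ and can require $\Omega(n^{1/\lceil m/2\rceil})$.

The exponent $1/m$ is known in two related settings. At a single scale, Linial and Saks [13] decompose a graph into $m$ color classes whose clusters have diameter $O(n^{1/m}\log n)$. The tree covers of [4] approximate a metric within a similar factor by the *minimum* of $m$ tree metrics. Neither construction produces a metric that is low dimensional at all scales. In this paper we give one, with no logarithmic loss.

**1.1 Our results** A map $f:(X,d)\to(Y,d_Y)$ is *non-contractive* if
$$\mathrm{dist}_f(x,y)=d_Y(f(x),f(y))/d(x,y)\ge1\quad\text{for all }x\ne y.$$
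Its *$\ell_q$-distortion* $\mathrm{dist}_q(f)$ is the $L_q$ norm of $\mathrm{dist}_f$ under the uniform distribution on pairs [1]. The *distortion* is the case $q=\infty$.

Let $r_\epsilon(x)$ be the least radius of a ball around $x$ with at least $\epsilon n$ points. Following [9, 1, 3], $f$ has *coarse scaling distortion* $D(\epsilon)\ge1$ if, for every $\epsilon\in(0,1]$, all pairs with $d(x,y)>\max\{r_{\epsilon/2}(x),r_{\epsilon/2}(y)\}$ have $\mathrm{dist}_f(x,y)\le D(\epsilon)$.

DEFINITION 1.1. *A metric space has* Nagata dimension at most $m-1$ with constant $K$ *if for every $t>0$ it has $m$ partitions into clusters of diameter at most $Kt$, such that every ball of radius $t$ lies in a cluster of one of them.*

Up to the value of $K$ this is the usual definition [11]. For finite spaces, the point is that $K$ must not depend on $n$. Our main theorem concerns the function
$$\rho_m(x,y)=\min\left\{\frac{\mathrm{diam}(S)}{\mu(S)^{1/m}}\ :\ \{x,y\}\subseteq S\subseteq X\right\}.$$

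THEOREM 1.1. *Let $(X,d)$ be a finite metric space, $\mu$ a probability measure on $X$ of full support, and $m\ge1$ an integer. Then $\rho_m$ is a metric, and:*

1. *$d(x,y)\le\rho_m(x,y)\le 2\,d(x,y)\,\mu\big(B(x,d(x,y))\big)^{-1/m}$ for all $x,y\in X$.*
2. *$(X,\rho_m)$ has Nagata dimension at most $m-1$ with constant $50m$.*
3. *$(X,\rho_m)$ embeds into a product of $m$ trees with distortion $(2m)^{O(m)}$.*

*In particular, taking $\mu$ uniform, every $n$-point metric embeds into a product of $m$ trees with distortion $O_m(n^{1/m})$ and coarse scaling distortion $O_m(\epsilon^{-1/m})$.*

Part 1 bounds the $\ell_q$-distortion for $q<m$. A randomized construction doubles this range.

THEOREM 1.2. *Let $1\le q<2m$. Every finite metric space has a non-contractive embedding $f$ into a product of $m$ trees with $\mathrm{dist}_q(f)=O_{m,q}(1)$. Its image has Nagata dimension at most $m-1$ with constant $O_{m,q}(1)$.*

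Both theorems are optimal for fixed $m$, even among spaces of doubling dimension $O(m)$.

THEOREM 1.3. *Fix $m$ and $K$. For arbitrarily large $n$ there is an $n$-point subset $X$ of the Euclidean sphere $\mathbb S^m$ with the following property. Let $f$ be a non-contractive embedding of $X$ into a product of $m$ trees, or into a space of Nagata dimension at most $m-1$ with constant $K$. Then*
$$\mathrm{dist}_{2m}(f)=\Omega\big((\log n)^{1/(2m)}\big),\qquad \mathrm{dist}_q(f)=\Omega\big(n^{1/m-2/q}\big)\quad(2m<q\le\infty),$$
*and the coarse scaling distortion of $f$ is $\Omega(\epsilon^{-1/m})$ for $1/n\le\epsilon\le1$. The implied constants depend only on $m$ and $K$.*

An embedding with bounded $\ell_{q_0}$-distortion has distortion $O(n^{2/q_0})$, and hence $\ell_q$-distortion $O(n^{2/q_0-2/q})$ for $q>q_0$. Letting $q_0$ tend to $2m$ in Theorem 1.2 shows that the optimal $\ell_q$-distortion into $m$ trees is $n^{1/m-2/q+o(1)}$ for every fixed $m$ and $q\ge2m$.

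**1.2 Applications** Elkin, Filtser and Neiman [6] studied embeddings in which the points are ranked by importance, and determined which guarantees a single tree can give. Since $\mu$ is arbitrary in Theorem 1.1, their characterization extends to any number of trees.

THEOREM 1.4. *Fix $m\ge1$ and a non-decreasing $\phi:\mathbb N\to[1,\infty)$. The following are equivalent.*

1. *There is $C$ such that every finite metric space $\{x_1,\dots,x_n\}$ has a non-contractive embedding $f$ into a product of $m$ trees with $\mathrm{dist}_f(x_i,x_j)\le C\phi(i)$ for all $i<j$.*
2. *$\sum_i\phi(i)^{-m}<\infty$.*

After rescaling, a finite tree embeds almost isometrically into the hyperbolic plane [20]. Our upper bounds therefore also hold, after rescaling, for products of $m$ hyperbolic planes. For uniform $\mu$ and $m=\lceil\log_2n\rceil$ we have $d\le\rho_m\le4d$, so part 2 of Theorem 1.1 recovers the familiar $O(\log n)$ partitions with diameter $O(\log n)$ times the padding radius.

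**1.3 Preliminaries** Throughout, $n=|X|\ge2$. Balls $B(x,r)$ are closed, and balls and diameters refer to $d$, unless stated otherwise. The cluster of a partition $P$ that contains $x$ is $P(x)$. A set is *cut* by $P$ if it lies in no cluster. Trees are finite and edge-weighted, with edges regarded as intervals. A product of trees carries the sum of their metrics. The distance to the empty set is $\infty$, and $u_+=\max\{u,0\}$.

## 2 Embedding Arbitrary Metrics into Products of Trees

In this section we prove Theorem 1.1. We write $\rho=\rho_m$.

### 2.1 Proof Overview

**The deformed metric.** Two points are close in $\rho$ when they lie in a set of high $m$-dimensional density. A long chain of such sets accumulates mass, and this makes $\rho$ essentially a snowflake.

**Padding.** Dense sets have small $m$-dimensional Hausdorff content, and spaces of small content are close to $(m-1)$-dimensional complexes [8, 14]. We adapt the proof of this fact by minimal separating sets, which is due to Papasoglu [18], with the integration argument of Nabutovsky [17]. Papasoglu [19] has also applied the method to graphs of polynomial growth. Here we let the permitted size of a cluster be determined by its density. The hypothesis and the conclusion then refer to the same metric $\rho$, so the statement holds at every scale with no assumption on $X$.

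**The embedding.** Each of the $m$ partitions at a given scale contributes to one tree, following Lang and Schlichenmaier [11]. We need their construction for the exponent $1-1/m$, and later for scales that vary from point to point. We therefore prove a combinatorial version of it.

### 2.2 The Deformed Metric

If $S$ and $S'$ intersect, then $\mathrm{diam}(S\cup S')\le\mathrm{diam}(S)+\mathrm{diam}(S')$ and $\mu(S\cup S')\ge\max\{\mu(S),\mu(S')\}$. This gives the triangle inequality for $\rho$. Singletons give $\rho(x,x)=0$, and $\mu(S)\le1$ gives $\rho\ge d$. Taking $S=B(x,d(x,y))$ completes the proof of part 1.

LEMMA 2.1. *Let $x_0,\dots,x_h\in X$ and $t_i=\rho(x_{i-1},x_i)$. Then*
$$\rho(x_0,x_h)\le2\,\|(t_1,\dots,t_h)\|_{m/(m-1)},$$
*where the norm is the maximum if $m=1$.*

*Proof.* Let $S_i$ attain the minimum defining $t_i$. In the intersection graph of these sets take a shortest path from $S_1$ to $S_h$. Let $I$ be its set of indices, and let $S=\bigcup_{i\in I}S_i$. No point lies in three sets of a shortest path, so $\sum_{i\in I}\mu(S_i)\le2\mu(S)$. By Hölder's inequality,
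$$\mathrm{diam}(S)\le\sum_{i\in I}t_i\,\mu(S_i)^{1/m}\le\|(t_1,\dots,t_h)\|_{m/(m-1)}\,(2\mu(S))^{1/m}.$$
The lemma follows since $x_0,x_h\in S$. ∎

### 2.3 A Padding Lemma for Arbitrary Metrics

The next lemma is part 2 of the theorem.

LEMMA 2.2. (PADDING LEMMA) *For every $t>0$ there are partitions $P^1,\dots,P^m$ of $X$, with clusters of $\rho$-diameter at most $50mt$, such that no $\rho$-ball of radius $t$ is cut by all of them.*

*Proof.* For $x\in X$, let $r(x)$ be the largest diameter of a set $S\ni x$ with $\mathrm{diam}(S)\le t\mu(S)^{1/m}$. The $\rho$-ball of radius $t$ around $x$ lies in $B(x,r(x))$, and $r(x)^m\le t^m\mu(B(x,r(x)))$. If $r(x)=0$, the ball is a singleton and is never cut.

Scan the balls $B(x,r(x))$ of positive radius in order of decreasing radius, and keep each one that is disjoint from those already kept. This gives disjoint balls $B(x_i,r_i)$, $i\in I_0$, with
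$$r_i^m\le t^m\mu(B(x_i,r_i)).\tag{1}$$
Every scanned ball lies in one of the sets $A_i=B(x_i,3r_i)$. It suffices to ensure that no $A_i$ is cut by all the partitions.

Call a partition *admissible* if its clusters have $\rho$-diameter at most $50mt$. The partition into singletons is admissible. For $h=1,\dots,m$ in turn, let $P^h$ be an admissible partition minimizing
$$\sum\{r_i^{\,m-h}: i\in I_{h-1},\ A_i\text{ is cut}\},$$
and let $I_h$ be the set of $i\in I_{h-1}$ for which $P^h$ cuts $A_i$. We show that $I_m$ is empty.

Suppose $i_0\in I_m$. Put $x=x_{i_0}$ and $L=25m$. Let $R$ be the largest number with $R\le Lt\,\mu(B(x,R))^{1/m}$. It exists and is positive, because the right side is non-decreasing, bounded and positive. By maximality,
$$t\,\mu(B(x,R'))^{1/m}\le R'/L\qquad\text{for all }R'\ge R,\tag{2}$$
where the case $R'=R$ follows by taking a limit.

The choice of $R$ has two consequences. First, $B(x,R)$ has $\rho$-diameter at most $2Lt=50mt$. Second, if $A_i$ meets $B(x,R)$ then $B(x_i,r_i)\subseteq B(x,R+4r_i)$, so (1) and (2) give $r_i\le(R+4r_i)/L$. Every such $A_i$ therefore has diameter at most
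$$w=\frac{6R}{L-4}.$$
Note that $(m+1)w\le4R/7$.

For $0\le h\le m$ and $0\le u\le R$ define
$$V_h(u)=\sum\{r_i^{\,m-h}: i\in I_h,\ A_i\subseteq B(x,u)\}.$$
Say that $A_i$ *straddles* $u$ if it meets both $B(x,u)$ and its complement.

Let $h\ge1$. Modify $P^h$ by removing the points of $B(x,u)$ from their clusters and making $B(x,u)$ a new cluster. The result is admissible. Sets inside $B(x,u)$ are now uncut, and sets disjoint from it are unaffected. The minimality of $P^h$ gives
$$V_h(u)\le\sum\{r_i^{\,m-h}: i\in I_{h-1},\ A_i\text{ straddles }u\}.$$
The values straddled by $A_i$ form an interval of length at most $6r_i$. If $w\le v\le R$ and $A_i$ straddles some $u\le v-w$, then $A_i\subseteq B(x,v)$. Integrating, we obtain
$$\int_0^{v-w}V_h(u)\,du\le6V_{h-1}(v)\qquad(w\le v\le R).\tag{3}$$

Since $i_0\in I_m$, we have $V_m(u)\ge1$ for $w\le u\le R$. Induction on $h$ using (3) yields
$$V_{m-h}(v)\ge\frac{(v-(h+1)w)^h}{6^h\,h!}\qquad((h+1)w\le v\le R).$$
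In particular $V_0(R)^{1/m}\ge(3R/7)/(6m)=R/(14m)$. On the other hand the balls $B(x_i,r_i)$ are disjoint, so (1) and (2) give
$$V_0(R)^{1/m}\le t\,\mu(B(x,R))^{1/m}\le R/(25m).$$
This is a contradiction. ∎

### 2.4 The Embedding

DEFINITION 2.3. (HIERARCHY) *Let $0<a\le1/2$. An* $a$-hierarchy *on $X$ consists, for each level $0\le j\le J$, of partitions $P_j^1,\dots,P_j^m$ and a reflexive symmetric relation $\sim_j$. Writing $N_j(x)=\{y:y\sim_jx\}$, we require:*

- **(H0)** *All pairs are related by $\sim_0$, and all clusters of level $J$ are singletons.*
- **(H1)** *For every $x$ and $j$ there is $i$ with $N_j(x)\subseteq P_j^i(x)$.*
- **(H2)** *If $j\ge1$, $h\le12/a$, and every two consecutive points of $x_0,\dots,x_h$ share a cluster of some partition of level $j$, then $x_0\sim_{j-1}x_h$.*

LEMMA 2.4. *Given an $a$-hierarchy, there is a map $f$ from $X$ to a product $Y$ of $m$ trees such that:*

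1. *If $x\sim_jy$ then $d_Y(f(x),f(y))\le5ma^j$.*
2. *If $N_j(x)\subseteq P_j^i(x)$ and $y\notin P_j^i(x)$, then $d_Y(f(x),f(y))\ge a^j/3$.*
3. *$f(X)$ has Nagata dimension at most $m-1$ with constant $15m/a^2$.*

We first use the lemma to finish the proof of the theorem.

*Proof of part 3 of Theorem 1.1.* Scale so that the $\rho$-diameter of $X$ is 1, and set $a=(1200m)^{-m}$. Let $x\sim_jy$ mean $\rho(x,y)\le a^j$, and take the partitions of level $j$ from Lemma 2.2 with $t=a^j$. Choose $J$ so that $50ma^J$ is smaller than every nonzero value of $\rho$. Then (H0) and (H1) hold. For a sequence as in (H2), Lemma 2.1 gives
$$\rho(x_0,x_h)\le2(12/a)^{1-1/m}\cdot50ma^j\le1200m\,a^{1/m}a^{j-1}=a^{j-1}.$$

Let $f$ be given by Lemma 2.4, and let $x\ne y$. Apply its first part with the largest $j$ such that $\rho(x,y)\le a^j$. Apply its second part with the least $j$ such that $50ma^j<\rho(x,y)$. This gives
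$$\frac{a}{150m}\,\rho(x,y)\le d_Y(f(x),f(y))\le\frac{5m}{a}\,\rho(x,y).$$
After rescaling the trees, the distortion is at most $750m^2/a^2$. ∎

#### 2.4.1 Proof of Lemma 2.4

Fix $i$. We build one tree from the partitions $P_j^i$, regarding clusters of different levels as distinct. Put $b=a/2$. The *core* of $U\in P_j^i$ is $U^\circ=\{x:N_j(x)\subseteq U\}$.

For $j=J,J-1,\dots,0$ we define a weighted graph $G_j$ on $X$, with shortest path distance $\sigma_j\in[0,\infty]$. The *hull* of $U\in P_j^i$ is then
$$U^*=\{x:\sigma_j(x,U^\circ)<b^j/3\}.$$
The graph $G_j$ has two kinds of edges:

- an edge of length $b^h$ between $x$ and $y$ whenever $h\ge j$ and $x\sim_hy$;
- an edge of length 0 between any two points of a hull of level greater than $j$.

The main step is to show that the edges of length 0 do not create significant shortcuts.

CLAIM 2.5. *If $\sigma_j(x,y)<b^j$ then $x\sim_jy$. Consequently $\sigma_j(U^\circ,X\setminus U)\ge b^j$ and $U^*\subseteq U$ for every $U\in P_j^i$.*

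*Proof.* The second statement follows from the first by the definition of the core. The graph $G_J$ has only loops, so the claim holds for $J$. Assume it holds for some $j\ge1$. Then distinct hulls of level $j$ are at $\sigma_j$-distance at least $2b^j/3$. Moreover every edge of $G_j$ joins $\sim_j$-related points, since it either comes from $\sim_j$ or is shorter than $b^j$.

Take a path from $x$ to $y$ in $G_{j-1}$ of length less than $b^{j-1}$. It consists of edges of $G_j$ and of *jumps*, which are edges of length 0 inside hulls of level $j$. If two jumps lie in the same hull, replace them and the part between them by one jump. We may thus assume that the path has $k$ jumps, in distinct hulls, which separate it into $k+1$ paths in $G_j$. A path between consecutive jumps has length at least $2b^j/3$, so $k\le1+3/(2b)$.

A path of length $\Lambda$ in $G_j$ splits into at most $2\Lambda/b^j+1$ pieces, each of which is a single edge or has length less than $b^j$. To see this, repeatedly remove a maximal initial piece of length less than $b^j$, and then the next edge. The endpoints of each piece are $\sim_j$-related, so they share a cluster of level $j$ by (H1). So do the endpoints of each jump. The total number of pieces and jumps is at most
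$$2/b+2k+1\le5/b+3\le6/b=12/a.$$
By (H2), $x\sim_{j-1}y$. ∎

For $U\in P_j^i$ define
$$\psi_U(x)=2^j\big(b^j/3-\sigma_j(x,U^\circ)\big)_+ .$$
This function equals $a^j/3$ on $U^\circ$, vanishes outside $U^*\subseteq U$, and is constant on every hull of level greater than $j$. Hence any two of the sets $\{\psi_U>u\}$, over all levels and all $u>0$, are nested or disjoint.

Form the inclusion tree of the nonempty sets among these, with root $X$. Give the edge above a set a length equal to the total measure of the thresholds $u$ that produce this set, summed over $U$. Let $f_i(x)$ be the smallest set containing $x$. The distance between $f_i(x)$ and $f_i(y)$ in this tree is
$$\sum_{j=0}^J\ \sum_{U\in P_j^i}|\psi_U(x)-\psi_U(y)|.\tag{4}$$
Set $f=(f_1,\dots,f_m)$.

Suppose $x\sim_hy$. At most two clusters of each level contribute to (4), and $\sigma_j(x,y)\le b^h$ for $j\le h$. So (4) is at most
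$$\sum_{j\le h}2\cdot2^jb^h+\sum_{j>h}2a^j/3\le5a^h.$$
This proves part 1. Part 2 follows from the term $U=P_j^i(x)$.

For part 3, if $t\ge1/3$ then the trivial partition suffices. Otherwise let $j\le J$ be the largest level with $a^j/3>t$. By (H1) and part 2, every ball of radius $t$ in $f(X)$ lies in the image of a cluster of level $j$. If $j=J$, these images are singletons. If $j<J$, their diameter is at most $5ma^{j-1}\le15mt/a^2$, by part 1 together with (H2), or with (H0) when $j=0$. ∎

## 3 Embedding with Bounded $\ell_q$-Distortion

In this section we prove Theorem 1.2. The measure $\mu$ is now uniform.

### 3.1 Proof overview

We first replace $d$ by $\rho_p$ for a large $p$, which turns it into a snowflake at little cost. We then build a hierarchy from coarse to fine, using $m$ independent random partitions at each level. Where a point is poorly padded in all of them, the next level must use a smaller scale. This stretches the neighborhood of the point, but the snowflake makes the stretch decay over the following levels.

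A stretch by $w$ has probability about $w^{-m}$. The dependence of this probability on the local growth rate telescopes over the levels, as in [7, 10, 1]. Finally, up to mild factors, a pair is badly distorted only if *both* its points are stretched. This doubles the exponent.

### 3.2 Partitions at a Variable Scale

We use the analysis by Mendel and Naor of the partitions of [5].

LEMMA 3.1. ([16]) *For every finite metric space and $\Delta>0$ there is a random partition $P$ with clusters of diameter at most $\Delta$ such that, for all $x$ and $0<t\le\Delta/8$,*
$$\Pr[B(x,t)\subseteq P(x)]\ge\left(\frac{|B(x,\Delta/8)|}{|B(x,\Delta)|}\right)^{16t/\Delta}.$$

LEMMA 3.2. *Let $(X,d)$ be finite and let $R:X\to(0,\infty)$ be 1-Lipschitz. There is a random partition $P$ such that for all $x$ we have $P(x)\subseteq B(x,R(x))$ and, for all $w\ge1$,*
$$\Pr\left[B\Big(x,\frac{R(x)}{16w}\Big)\text{ is cut}\right]\le\frac2w\,\ln\frac{|B(x,R(x))|}{|B(x,R(x)/16)|}.$$

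*Proof.* Let
$$d'(x,y)=\frac{d(x,y)}{d(x,y)+R(x)+R(y)}.$$
This is a metric. Indeed, with $u=d(x,y)$ and $v=d(y,z)$ we have $d'(x,z)\le(u+v)/(u+v+R(x)+R(z))$, and this denominator is at least both $u+R(x)+R(y)$ and $v+R(y)+R(z)$.

Since $R$ is 1-Lipschitz, $d'(x,y)\le d(x,y)/(2R(x))$, and $d'(x,y)\le1/4$ implies $d(x,y)\le R(x)$. Apply Lemma 3.1 to $d'$ with $\Delta=1/4$ and $t=1/(32w)$, and use $1-e^{-u}\le u$. ∎

### 3.3 The Embedding

Fix $s\in(q/2,m)$ and an integer $p\ge4q/(1-q/(2s))$. Put
$$\alpha=1-\frac1p,\qquad\theta=\frac sp,\qquad C_0=\frac{s}{m-s}\cdot\frac{2^m\,m!}{\theta^m}.$$
Choose $\tau>0$ so small that $a=\tau^\alpha$ and $\kappa=768\,\tau^{1-\alpha}$ satisfy $a\le1/2$ and $\kappa^s(1+C_0)\le1/2$. All these numbers depend only on $m$ and $q$.

Let $\hat d$ be the shortest path metric of the complete graph on $X$ with edge lengths $\rho_p^{1/\alpha}$, and denote its balls by $\hat B$. Lemma 2.1 gives
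$$\hat d^{\,\alpha}\le\rho_p\le2\hat d^{\,\alpha}.\tag{5}$$
Scale $d$ so that the $\hat d$-diameter of $X$ is less than $1/32$. Choose $J$ so that $\tau^J$ is smaller than every nonzero value of $\hat d$.

Set $R_0\equiv1$, $\delta_0\equiv1/16$ and $P_0^i=\{X\}$. For $j=1,\dots,J$ define
$$R_j(x)=\min\{\tau^j,\ a\,\delta_{j-1}(x)/48\}.$$
Draw $P_j^1,\dots,P_j^m$ independently from Lemma 3.2, applied to $\hat d$ and $R_j$, and put
$$\delta_j(x)=\min\Big\{R_j(x)/16,\ \max_i\hat d\big(x,X\setminus P_j^i(x)\big)\Big\}.$$
For any partition $P$, the function $x\mapsto\hat d(x,X\setminus P(x))$ is 1-Lipschitz or identically infinite. By induction, $R_j$ and $\delta_j$ are positive and 1-Lipschitz. Let $x\sim_jy$ mean $\hat d(x,y)<\min\{\delta_j(x),\delta_j(y)\}$.

CLAIM 3.3. *Every outcome of this process is an $a$-hierarchy.*

*Proof.* (H0) and (H1) are immediate. For a sequence as in (H2), put $\delta=\delta_{j-1}(x_0)$. As long as $\hat d(x_0,x_i)\le\delta/2$, the next step has length at most $R_j(x_i)\le a\delta/32$. Since $h\le12/a$, induction shows that the whole sequence stays within $3\delta/8$ of $x_0$. Then $\delta_{j-1}(x_h)\ge5\delta/8$, and so $x_0\sim_{j-1}x_h$. ∎

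Let $f$ be the map of Lemma 2.4, with all lengths multiplied by $6/a$. Its image has the required Nagata dimension. For $x\ne y$, take the least $j$ with $\tau^j<\hat d(x,y)$. No cluster of level $j$ contains both points, so by (5)
$$d_Y(f(x),f(y))\ge2a^{j-1}\ge2\hat d(x,y)^\alpha\ge d(x,y).$$
Thus $f$ is non-contractive.

### 3.4 Upper Bound Analysis

For $x\in X$ define
$$\lambda_j(x)=\frac{\tau^j}{16\,\delta_j(x)}\ge1,\qquad v_j(x)=\mu\big(\hat B(x,R_j(x)/16)\big),\qquad Z(x)=\max_j\ v_j(x)^\theta\lambda_j(x)^s.$$
The definition of $R_j$ gives, for $j\ge1$,
$$\tau^j/R_j(x)=\max\{1,\kappa\lambda_{j-1}(x)\}.\tag{6}$$

LEMMA 3.4. *$\mathbb E[Z(x)]\le1+2C_0$ for every $x\in X$.*

We prove the lemma in Section 3.4.1, after deducing the theorem from it. Let $\nu(x,y)=\mu(B(x,d(x,y)))$, and define $\hat\nu$ in the same way from $\hat d$.

CLAIM 3.5. *There is $C=C(m,q)$ such that for all $x\ne y$,*
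$$\mathrm{dist}_f(x,y)\le C\,Z(x)^{1/s}\big(\nu(x,y)\,\hat\nu(x,y)\big)^{-1/p}.$$

*Proof.* Put $u=\hat d(x,y)$, and let $j$ be the first level with $\delta_j(x)\le2u$. Then $1\le j\le J$. Since $\delta_{j-1}(x)>2u$, we have $\delta_{j-1}(y)>u$, so $x\sim_{j-1}y$. By Lemma 2.4,
$$d_Y(f(x),f(y))\le\frac{30m}{a^2}\,(\tau^j/u)^\alpha\,u^\alpha .$$
By (5) and part 1 of Theorem 1.1, $u^\alpha\le2d(x,y)\,\nu(x,y)^{-1/p}$. It remains to bound $\tau^j/u$.

If $u\le R_j(x)/16$, then $\tau^j/u\le32\lambda_j(x)$ and $v_j(x)\ge\hat\nu(x,y)$.

Otherwise (6) gives $\tau^j/u\le16\lambda_{j-1}(x)$. In this case we use $v_{j-1}(x)\ge\hat\nu(x,y)$, which holds because $u<\delta_{j-1}(x)\le R_{j-1}(x)/16$.

In both cases $\tau^j/u\le32\,Z(x)^{1/s}\hat\nu(x,y)^{-1/p}$. The right side is at least 1, so it also bounds $(\tau^j/u)^\alpha$. ∎

*Proof of Theorem 1.2.* By Lemma 3.4, fix an outcome in which the average of $Z$ over $X$ is at most $1+2C_0$. The average of $Z(x)Z(y)$ over ordered pairs of distinct points is then at most $2(1+2C_0)^2$. Ordering the points by their distance from $x$ shows that the averages of $\nu^{-1/2}$ and $\hat\nu^{-1/2}$ are at most
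$$\frac1{n-1}\sum_{i=2}^n\sqrt{n/i}\le2.$$
Applying Claim 3.5 to both $(x,y)$ and $(y,x)$ gives
$$\mathrm{dist}_f(x,y)^q\le C^q\,\big(Z(x)Z(y)\big)^{q/(2s)}\big(\nu(x,y)\nu(y,x)\hat\nu(x,y)\hat\nu(y,x)\big)^{-q/(2p)}.$$
Use Hölder's inequality with exponent $2s/q$ for the factor involving $Z$, and exponent $\beta=4/(1-q/(2s))$ for each of the other four. Since $\beta q/(2p)\le1/2$, the average of the right side is bounded in terms of $m$ and $q$. ∎

#### 3.4.1 Proof of Lemma 3.4

Fix $x$ and omit it from the notation. Let $\mathbb E_j$ and $\Pr_j$ be conditioned on the levels before $j$, which determine $R_j$ and $v_j$. Put $W_j=R_j/(16\delta_j)\ge1$ and $g_j=\ln(v_{j-1}/v_j)$.

If $W_j>w\ge1$, then all $m$ partitions of level $j$ cut $\hat B(x,R_j/(16w))$. Since $R_j\le R_{j-1}/16$, Lemma 3.2 gives $\Pr_j[W_j>w]\le(2g_j/w)^m$. Hence
$$\mathbb E_j[W_j^s-1]=\int_1^\infty sw^{s-1}\Pr\nolimits_j[W_j>w]\,dw\le\frac s{m-s}(2g_j)^m.$$
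Using $(\theta g_j)^m/m!\le e^{\theta g_j}-1$, we obtain
$$v_j^\theta\,\mathbb E_j[W_j^s-1]\le C_0\,(v_{j-1}^\theta-v_j^\theta).\tag{7}$$
In particular $v_j^\theta\,\mathbb E_j[W_j^s]\le(1+C_0)v_{j-1}^\theta$.

By (6), $\lambda_j=W_j\max\{1,\kappa\lambda_{j-1}\}$. As $\kappa\le1\le\lambda_{j-1}$, this implies
$$\lambda_j^s-1\le(W_j^s-1)+\kappa^sW_j^s(\lambda_{j-1}^s-1).$$
Let $Q_j=v_j^\theta(\lambda_j^s-1)\ge0$, so that $Q_0=0$. By (7) and the choice of $\tau$,
$$\mathbb E_j[Q_j]\le C_0(v_{j-1}^\theta-v_j^\theta)+\tfrac12Q_{j-1}.$$
Take expectations and sum over $j$. The first terms telescope, giving $\sum_j\mathbb E[Q_j]\le2C_0$. The lemma follows since $Z\le1+\sum_jQ_j$. ∎

## 4 Lower Bounds

In this section $\mathbb S^m$ carries the Euclidean distance of $\mathbb R^{m+1}$. The space $Y$ is either a product of $m$ trees or has Nagata dimension at most $m-1$ with constant $K$. As in [15], we turn a map on a finite set into a continuous object and apply a topological obstruction.

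LEMMA 4.1. *There is $c=c(m,K)\in(0,1)$ with the following property. Let $N\subset\mathbb S^m$ be finite, and suppose that open balls of radii $0<r_x\le c$ around the points $x\in N$ cover $\mathbb S^m$. For every non-contractive $f:N\to Y$ there are $x,y\in N$ with $\|x-y\|\le r_x+r_y$ and $d_Y(f(x),f(y))>c$.*

*Proof.* Suppose not. For $z\in\mathbb S^m$ let $N_z=\{x\in N:\|z-x\|\le r_x\}$. This set is nonempty, and $f(N_z)$ has diameter at most $c$.

Assume first that $Y$ has Nagata dimension at most $m-1$, and take its $m$ partitions for $t=c$. For each cluster $U$ consider the set $\{z:f(N_z)\subseteq U\}$. It is open, because $N_{z'}\subseteq N_z$ for all $z'$ near $z$. These sets cover $\mathbb S^m$, have diameter at most $(K+2)c$, and contain each point at most $m$ times. For small $c$ this is impossible, since $\mathbb S^m$ has covering dimension $m$.

Now let $Y=T_1\times\dots\times T_m$. Let $F_i(z)$ be the unique minimizer on $T_i$ of
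$$\sum_{x\in N}(r_x-\|z-x\|)_+\ d_{T_i}(\,\cdot\,,f_i(x))^2.$$
It depends continuously on $z$ and lies in the subtree spanned by $f_i(N_z)$. So $F=(F_1,\dots,F_m)$ satisfies $d_Y(F(z),f(x))\le mc$ for all $x\in N_z$.

Subdivide the trees so that the cells of $Y$ have diameter at most $c$. Let $Y'$ be the union of the closed cells that meet $F(\mathbb S^m)$, and define $G:Y'\to\mathbb R^{m+1}$ by
$$G(y)=\sum_{x\in N}\big((m+2)c-d_Y(y,f(x))\big)_+\;x .$$
Suppose $d_Y(y,F(z))\le c$. The points of $N_z$ then have positive coefficients. Since $f$ is non-contractive, every point with a positive coefficient is within $(2m+4)c$ of $z$. For $c<1/(2m+4)$ it follows that $\langle G(y),z\rangle>0$.

Thus $G/\|G\|$ maps $Y'$ to $\mathbb S^m$, and its composition with $F$ is homotopic to the identity. This forces $H_m(Y')\ne0$. But $Y$ is a contractible complex of dimension $m$, so it has no nonzero cellular $m$-cycle, and neither does its subcomplex $Y'$. ∎

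*Proof of Theorem 1.3.* Let $X$ be a maximal $r_0$-separated subset of $\mathbb S^m$, with $r_0$ small. Then $n=\Theta(r_0^{-m})$. For $2r_0\le r\le1$, every ball of radius $r$ centered on the sphere contains $\Theta(r^mn)$ points of $X$.

Fix $r\in[2r_0,c/4]$ and a maximal $3r$-separated set $\{z_i\}\subset\mathbb S^m$. Form $N$ by choosing one point uniformly and independently from each set $X\cap B(z_i,r)$. Then $N$ is $r$-separated, and the open balls of radius $4r$ around its points cover the sphere. By Lemma 4.1, $N$ always contains a pair with
$$r\le\|x-y\|\le8r\qquad\text{and}\qquad\mathrm{dist}_f(x,y)>c/(8r).\tag{8}$$
A given pair lies in $N$ with probability $O((r^mn)^{-2})$. Hence an $\Omega(r^{2m})$ fraction of all pairs of $X$ satisfy (8).

Taking $r=2r_0$ gives the bound for $q>2m$. The $\Theta(\log n)$ values $r=2r_0\cdot16^i\le c/4$ give disjoint sets of pairs, and each set contributes $\Omega(1)$ to $\mathrm{dist}_{2m}(f)^{2m}$.

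Finally, for $\epsilon\ge1/n$ take $r=C\epsilon^{1/m}$ with $C=C(m)$ large. If $r\le c/4$, then $r_{\epsilon/2}(x)<r$ for all $x$, and (8) gives $D(\epsilon)=\Omega(\epsilon^{-1/m})$. Otherwise $\epsilon$ is bounded below, and $D(\epsilon)\ge1$ suffices. ∎

*Proof of Theorem 1.4.* If the series converges, apply Theorem 1.1 with $\mu(x_i)$ proportional to $\phi(i)^{-m}$.

Suppose it diverges, and let $C\ge1$. Put $r_i=c/(2C\phi(i))$, with $c$ from Lemma 4.1. Choose $x_1,x_2,\dots\in\mathbb S^m$ successively, taking $x_j$ outside the open balls of radius $r_i$ around the earlier points $x_i$. The radii are non-increasing, so the open balls of radii $r_i/2$ are disjoint. Since $\sum r_i^m=\infty$, comparing volumes shows that the process stops, and at that point the balls of radii $r_i$ cover the sphere.

By Lemma 4.1, every non-contractive embedding of these points into a product of $m$ trees has a pair $i<j$ with $\mathrm{dist}_f(x_i,x_j)>c/(2r_i)=C\phi(i)$. ∎

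## 5 Conclusion

Theorem 1.2 gives a separate embedding for each $q<2m$. For $m=1$ the result of [2] is stronger: a single embedding distorts all but an $\epsilon$ fraction of the pairs by $O(\epsilon^{-1/2})$, for every $\epsilon$. We do not know whether the analogous bound $O_m(\epsilon^{-1/(2m)})$ holds for $m\ge2$. By (8) it would be optimal. It would also be interesting to make the distortion in part 3 of Theorem 1.1 polynomial in $m$, as the Nagata constant already is.
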